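\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\head}[1]{\par\vspace{2mm}\noindent\textbf{#1:}}
\newcommand{\pf}{\par\vspace{1mm}\noindent\underline{Proof:} }
\newcommand{\fin}{\hfill$\square$\par\vspace{2mm}}

\begin{document}

\title{A capacity criterion for $\ell_2$ string stability of networks,\\ with a threshold in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which networks of double integrators admit a size-independent $\ell_2$ gain from disturbances to the errors on their links. The setting is discrete-time, with exact relative measurements, noiseless communication at finite speed, and arbitrary deterministic controllers that may differ between vehicles. The optimal gain equals a capacity parameter of the graph, up to constant factors on trees, planar graphs and lattices of fixed dimension, and up to a polylogarithmic factor on all graphs. In particular, trees of bounded degree can be made string stable exactly when their balls grow at least cubically. As a result, short links never allow string stability for formations in one or two dimensions, but they do in three. The full cubic lattice cannot be made string stable, yet it can once an arbitrarily small fraction of suitably chosen links is deleted.
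\end{abstract}

\section{Introduction}

A formation is string stable if disturbances of bounded size cause spacing errors of bounded size, however many vehicles it contains. For double integrators that sense only relative states, this property is hard to obtain, and most of what is known about it is negative:
\begin{itemize}
\item On the chain, impossibility results for identical linear time-invariant (LTI) controllers are classical \cite{Seiler,Barooah}. Heterogeneous gains can prevent amplification from vehicle to vehicle \cite{Pates}, which is a different requirement from rejecting disturbances that act everywhere.
\item Farnam and Sarlette \cite{FS} removed the linearity assumption. Under any homogeneous discrete-time controller with local communication, the $\ell_2$ gain of a chain of $N$ vehicles is at least of order $N$. They also sketch why impossibility persists on lattices of every dimension.
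\item On general graphs, the literature treats particular linear laws \cite{Yadlapalli,Studli}. Consensus laws scale well when the algebraic connectivity stays away from zero. At bounded degree this calls for expanders, whose links reach across the formation \cite{TMS,TBS}.
\item Under white noise, variances have been computed for classes of linear laws on lattices \cite{Bamieh,TMSB} and on fractals \cite{Patterson}.
\end{itemize}

The paper \cite{FS} ends by asking which feature of the system structure causes the impossibility. Is every physically local network subject to it? Does it come from poor connectivity? Can the best gain of any controller be read from the graph?

We answer these questions in the idealized model of \cite{FS}, placed on a graph and without the homogeneity requirement. Errors are counted on the links of the graph. Our main result is the following.
\begin{itemize}
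\item[] The optimal $\ell_2$ gain is at least a constant times a parameter $\Gamma(G)$, which compares the capacity of a set with the volume of its neighborhood. An LTI controller attains this bound up to a constant on lattices of fixed dimension and on graphs excluding a fixed minor, and up to $O(\log^7N)$ on all graphs (Theorem 4). On trees, $\Gamma$ is determined up to constants by the degrees and the volumes of balls (Theorem 5). For $N=3^{hD}$ vehicles filling a cube of $\Z^D$, the optimal gains have the following orders (Theorem 6):
\[
\begin{array}{l|ccc}
 & D=1 & D=2 & D\ge3\\ \hline
\text{full lattice} & N & N^{1/2} & N^{1/D}\\
\text{best connected network with links of bounded length} & N & N^{1/4} & 1
\end{array}
\]
\emph{Thus the $\ell_2$ impossibility result of \cite{FS} extends to all networks with short links in dimensions one and two, and this extension is false from dimension three on.}
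\end{itemize}
To our knowledge, neither the characterization nor a string stable network with short links in a fixed dimension was known for this model.

The lower bound develops the finite-propagation argument of \cite{FS}. The main work is the matching controller, because in dimension three all length scales are equally harmful and a scale-by-scale estimate would lose a logarithm. We borrow the direct design of closed-loop maps under communication delays \cite{BV}, low-energy cutoff functions and Vicsek-type trees from analysis on fractals \cite{BB,BCG}, and products of local projections from subspace correction methods \cite{Xu}.

Section \ref{sec:setting} gives the model and the graph parameters. Section \ref{sec:main} proves both bounds, applies them to trees and lattices, and examines the resources used by the controller. Section \ref{sec:conclusion} discusses what remains open.

\section{Problem definition}\label{sec:setting}

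\subsection{Model setting}

Let $G=(V,E)$ be a connected graph with $N\ge2$ vertices, called vehicles, and maximum degree $\Delta$. Distances and diameters are measured in $G$. For $A\subset V$, let $A^r$ be the set of vertices within distance $r$ of $A$, and let $B(k,r)=\{k\}^r$. A link $\ell$ is a set of two vertices, so $\ell^r$ is defined too. Orient the links arbitrarily, write $\nabla f(\ell)$ for the difference of $f:V\to\mathbb{R}$ across $\ell$, and put $\En(f,\phi)=\langle\nabla f,\nabla\phi\rangle$. Norms without subscript are Euclidean.

We take the sampling period as time unit. The vehicles start from $x_k(0)=v_k(0)=0$ and obey
\begin{equation}\label{eq:model}
\begin{aligned}
v_k(t+1)&=v_k(t)+u_{k,1}(t)+d_{k,1}(t),\\
x_k(t+1)&=x_k(t)+v_k(t)+u_{k,2}(t)+d_{k,2}(t).
\end{aligned}
\end{equation}
Here $x_k$ is one coordinate of the deviation from the nominal position, $u$ is the control and $d$ is the disturbance. The link errors are $e(t)=\nabla x(t)$. We write $x=w+y$, where the \emph{free motion} $w$ is the position that $d$ would produce with $u=0$, and $y$ is the contribution of $u$. The velocity of the free motion is denoted $\dot w$. All signals vanish for $t<0$.

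\head{Assumptions on the controller}
\begin{itemize}
\item \emph{Sensing is relative, local and exact.} For a fixed integer reach $m\ge1$, vehicle $k$ measures $x_l(t)-x_k(t)$ and $v_l(t)-v_k(t)$ for $l\in B(k,m)$.
\item \emph{Communication has finite speed.} At time $t$, vehicle $k$ receives without error the messages addressed to it at time $t-1$ from $B(k,m)$.
\item \emph{Processing is unrestricted.} The inputs and messages of vehicle $k$ are deterministic functions of everything it has measured and received so far. These functions may depend on $k$, $t$ and $G$.
\end{itemize}
When $G$ is a path, this class contains the controllers of \cite{FS}.

\subsection{Control objective}

Let $\|d\|^2=\sum_{k,t}\big(d_{k,1}(t)^2+d_{k,2}(t)^2\big)$ and $\|e\|^2=\sum_t\|e(t)\|^2$.

\head{Definition 1} \emph{A family of graphs is string stabilizable if there are $m,C_1,C_2>0$ such that each graph has a controller of reach $m$ for which $\|d\|\le C_1$ implies $\|e\|\le C_2$. The optimal gain of a graph is}
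\[
g_m(G)=\inf_{\text{controllers of reach }m}\ \sup_{\|d\|\le1}\|e\| .
\]

This is the $(\ell_2,\ell_2)$ notion of \cite[Def.~2]{FS}. The class of controllers is invariant under rescaling of all signals, so a family is string stabilizable exactly when $g_m$ is bounded on it for some $m$.

\subsection{Network parameters}

\head{Definition 2} \emph{For an integer $r\ge0$, an $r$-cutoff of $A\subset V$ is a function $\phi:V\to[0,1]$ equal to $1$ on $A$ and to $0$ outside $A^r$. The capacity $\capa_r(A)$ is the minimum of $\|\nabla\phi\|^2$ over these functions. We set}
\[
\Gamma(G)^2=\max_{r\ge0,\ A\ne\emptyset}\frac{(r+1)^4\capa_r(A)}{|A^r|},
\qquad
\Lambda(G)=\max_{B(k,r)\ne V}\frac{(r+1)^3}{|B(k,r)|}.
\]

If $B(k,r)\ne V$, an $r$-cutoff of $\{k\}$ falls from $1$ to $0$ along a path of $r+1$ links, so $\capa_r(\{k\})\ge1/(r+1)$. Also, $\capa_0(\{k\})$ is the degree of $k$. Therefore
\begin{equation}\label{eq:easy}
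\Gamma^2\ge\max(\Delta,\Lambda).
\end{equation}

The constant in our upper bound depends on a standard covering property, a form of the Assouad--Nagata dimension.

\head{Definition 3} \emph{For positive integers $n,K$, a graph is $(n,K)$-coverable if the following holds for each integer $s\ge1$. There are $n$ partitions of $V$ into cells of diameter at most $Ks$, such that every ball of radius $s$ lies inside a cell of at least one partition.}
\vspace{2mm}

We use four known examples.
\begin{itemize}
\item \emph{Trees are $(2,8)$-coverable.} Choose a root, and give each link the depth of its upper end. Cut the links of depth $0$ modulo $4s$ for one partition, and those of depth $2s$ modulo $4s$ for the other. The links of a ball of radius $s$ occupy at most $2s$ consecutive depths, so one partition leaves the ball intact.
\item \emph{Lattice cubes in $\Z^D$ are $(D+1,2D(D+1))$-coverable.} For $a=0,\dots,D$, cut every coordinate just after the values $2sa$ modulo $2s(D+1)$. For a given ball, each coordinate rules out at most one $a$.
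\item \emph{Graphs excluding a fixed minor, such as planar graphs, are $(3,O(1))$-coverable.} By \cite[Thm.~3]{Distel}, such a class has a constant $c$ with the following property. For each $r>0$, the vertices are covered by three families of sets of diameter at most $cr$, and distinct sets in one family are more than $r$ apart. Take $r=2s$, enlarge each set by $s$, and complete each family with singletons.
\item \emph{All graphs are $(O(\log N),O(\log N))$-coverable}, by ball growing \cite{AP}. To build one partition, let $W$ be the set of vertices whose ball is not yet inside a cell. Pick $k\in W$ and the least $i\ge0$ with $|W\cap B(k,2s(i+1))|\le2|W\cap B(k,2si)|$, so that $i\le\log_2N$. Create the cell $(W\cap B(k,2si))^s$, delete $B(k,2s(i+1))$ from $W$, and repeat until $W$ is empty. These cells are disjoint and serve at least half of the initial $W$. Complete them with singletons.
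\end{itemize}

\section{Main Result}\label{sec:main}

\subsection{Two disturbances that look alike}\label{sec:lower}

Fix $A\ne\emptyset$ and $r\ge0$. Put $T=\lfloor r/(2m)\rfloor+1$ and $S=A^{m(T-1)}$. For an amplitude $\eta>0$, we run the same controller against the two disturbances
\begin{equation}\label{eq:dist}
d^\pm_{k,1}(t)=d^\pm_{k,2}(t)=
\begin{cases}\pm\eta&\text{if }k\in S\text{ and }0\le t<T,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
For $0\le t\le T$, the free motion is $\pm\eta\,t(t+1)/2$ on $S$ and zero elsewhere.

Call a ball \emph{uniform} if it lies in $S$ or in $V\setminus S$. We claim that if $B(k,mt)$ is uniform, then the inputs and messages of $k$ at time $t$ are the same in both runs. This is clear for $t=0$. For $t\ge1$, the balls $B(l,ms)$ with $l\in B(k,m)$ and $s<t$ are uniform. By induction, these vehicles $l$ have sent the same messages and applied the same inputs in both runs. Their free motions equal that of $k$ and cancel in the relative measurements. So $k$ has the same data in both runs, which proves the claim.

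\head{Lemma 1} \emph{Every connected graph satisfies $g_m(G)\ge\Gamma(G)/(26m^2)$.}

\pf The ball $B(k,m(T-1))$ lies in $S$ when $k\in A$. It avoids $S$ when $k\notin A^r$, because $2m(T-1)\le r$. Hence, for $1\le t\le T$,
\begin{equation}\label{eq:gap}
x_k^+(t)-x_k^-(t)=\begin{cases}\eta\,t(t+1)&\text{for }k\in A,\\ 0&\text{for }k\notin A^r.\end{cases}
\end{equation}
Dividing $x^+(t)-x^-(t)$ by $\eta\,t(t+1)$ and truncating to $[0,1]$ gives an $r$-cutoff of $A$. Truncation does not increase gradients, so
\[
\|e^+-e^-\|^2\ge\eta^2\capa_r(A)\sum_{t=1}^Tt^4\ge\tfrac15\,\eta^2T^5\capa_r(A).
\]
Choose $\eta$ so that $\|d^\pm\|^2=2\eta^2T|S|=1$. In one of the two runs, $\|e\|^2\ge T^4\capa_r(A)/(40|A^r|)$. Finally, $T\ge(r+1)/(2m)$ and $40\cdot16<26^2$. \fin

\subsection{Local filters adapted to the network}\label{sec:filters}

To match Lemma 1, we split a displacement field into components of different length scales. Each component should be computable from nearby relative measurements, and should strain the links as little as $\Gamma$ allows.

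Definition 2 bounds only the total energy of a cutoff. We first show that this energy can be placed where there are enough vehicles to account for it. We need the case $q=2$ now, and other exponents in Proposition 7.

\head{Lemma 2} \emph{Let $r\ge1$ and $1\le q<\infty$. Suppose that every set $A$ has an $r$-cutoff with $\sum_\ell|\nabla\phi(\ell)|^q\le\epsilon^q|A^r|$. Then every set $X$ has an $r$-cutoff $\varphi$ such that}
\[
\sum_\ell|\nabla\varphi(\ell)|^q\,\min_{\ell^{2r}}\omega\ \le\ 4\epsilon^q\sum_k\omega(k)
\qquad\text{\emph{for all }}\omega:V\to[0,\infty).
\]

\pf Normalize $\sum_k\omega(k)=1$. The left side is continuous, convex in $\varphi$ and concave in $\omega$, and both variables range over compact convex sets. By the minimax theorem, it suffices to find a cutoff for each fixed $\omega$. By continuity we may take $\omega>0$.

For $i\in\Z$, let $X_i$ consist of the $k\in X$ with $2^i\le\min_{B(k,r)}\omega<2^{i+1}$. Let $\phi_i$ be the cutoff of $X_i$ given by the hypothesis. Then $\varphi=\max_i\phi_i$ is an $r$-cutoff of $X$, and $|\nabla\varphi|^q\le\sum_i|\nabla\phi_i|^q$.

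If $\nabla\phi_i(\ell)\ne0$, then $\ell^{2r}$ contains $B(k,r)$ for some $k\in X_i$, so $\min_{\ell^{2r}}\omega<2^{i+1}$. Also, $\omega\ge2^i$ on $X_i^r$. The left side is therefore at most
\[
\epsilon^q\sum_i2^{i+1}|X_i^r|\ \le\ \epsilon^q\sum_k\ \sum_{i:\,2^i\le\omega(k)}2^{i+1}\ \le\ 4\epsilon^q\sum_k\omega(k).
\]
\fin

Now let $G$ be $(n,K)$-coverable. Let $J\ge1$ be the least integer with $2^J\ge\operatorname{diam}G$, and put $\epsilon_j=4^{-j}\Gamma$. For each $j=1,\dots,J$, write $r=2^j$ and take the partitions $a=1,\dots,n$ of Definition 3 with $s=4r$. We attach three kinds of linear operators to them.

\vspace{1mm}
$\bullet$ \emph{Averaging.} The operator $P_j^a$ replaces a function by its mean on each cell of partition $a$. It is an orthogonal projection.

\vspace{1mm}
$\bullet$ \emph{Harmonic replacement.} Let $I_j^a$ be the set of vertices whose neighbors all lie in their own cell. The function $R_j^a\phi$ minimizes $\|\nabla\cdot\|$ among the functions equal to $\phi$ outside $I_j^a$. For the trivial partition $\{V\}$, we choose the minimizer $R_j^a\phi=P_j^a\phi$. In all cases $\phi-R_j^a\phi$ is supported in $I_j^a$, and
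\begin{equation}\label{eq:harm}
\En(\psi,R_j^a\phi)=0\qquad\text{for all }\psi\text{ supported in }I_j^a.
\end{equation}
So $R_j^a$ is an orthogonal projection for the form $\En$. By the maximum principle, $R_j^a\phi(k)$ is a weighted average of $\phi$ over the cell of $k$.

\vspace{1mm}
$\bullet$ \emph{Patching.} Let $X^a$ be the set of $k$ such that $B(k,4r)$ lies in a cell of partition $a$. These sets cover $V$. By Definition 2, Lemma 2 applies with $q=2$ and $\epsilon=\epsilon_j$, and gives $r$-cutoffs $\varphi^a$ of $X^a$. With an empty maximum read as zero, define
\[
\chi_j^a=\max_{b\le a}\varphi^b-\max_{b<a}\varphi^b,\qquad M_jf=\sum_a\chi_j^a\,P_j^af .
\]
The $\chi_j^a$ sum to $1$ and satisfy $0\le\chi_j^a\le\varphi^a$. In particular, $\chi_j^a$ is supported in $I_j^a$. They also satisfy $|\nabla\chi_j^a|\le2\max_b|\nabla\varphi^b|$. Thus Lemma 2 gives, for $\gamma_j=\sum_a|\nabla\chi_j^a|^2$ and all $\omega\ge0$,
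\begin{equation}\label{eq:balance}
\Big(\sum_\ell\gamma_j(\ell)\min_{\ell^{2r}}\omega^2\Big)^{1/2}\le4n\,\epsilon_j\|\omega\| .
\end{equation}
If $\chi_j^a$ is nonzero at either end of $\ell$, then $\ell^{2r}\subset B(k',3r+1)$ for some $k'\in X^a$, so $P_j^af$ is constant on $\ell^{2r}$. It follows that
\begin{equation}\label{eq:patch}
M_jf(k)-f(l)=\sum_a\chi_j^a(k)\,(P_j^af-f)(l)\qquad\text{for all }k\in\ell,\ l\in\ell^{2r}.
\end{equation}

We now combine the scales. Put $P_j=P_j^n\cdots P_j^1$ and $R_j=R_j^1\cdots R_j^n$, and define
\begin{equation}\label{eq:filters}
F_0=\mathrm{Id},\qquad F_j=R_1\cdots R_j\,M_j\,P_j\cdots P_1,\qquad Q_j=F_j-F_{j+1}.
\end{equation}
Every factor preserves constants, and a factor of scale $i$ uses only values within distance $4K2^i$. Consequently, $Q_j$ annihilates constants and uses only values within distance $40nK2^j$. At scale $J$, only trivial partitions have $X^a\ne\emptyset$, so $F_Jf$ is constant. Hence
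\begin{equation}\label{eq:telescope}
\nabla f=\sum_{j=0}^{J-1}\nabla Q_jf .
\end{equation}

The factor $M_j$ alone would give $\|\nabla Q_j\|=O(\epsilon_j)$ for fixed $n$. The projections on either side of it make the different scales nearly orthogonal, in the following sense.

\head{Lemma 3} \emph{There are seminorms $\alpha_j,\beta_j$, $0\le j<J$, such that for all $f,\phi:V\to\mathbb{R}$,}
\[
|\En(Q_jf,\phi)|\le24n^3\epsilon_j\,\alpha_j(f)\beta_j(\phi),\qquad
\sum_j\alpha_j(f)^2\le3\|f\|^2,\qquad
\sum_j\beta_j(\phi)^2\le3\|\nabla\phi\|^2 .
\]

\pf Start from $f_0=f$ and $\phi_0=\phi$, and let $f_j=P_jf_{j-1}$ and $\phi_j=R_j^n\cdots R_j^1\phi_{j-1}$. Each $R_j^a$ is symmetric for $\En$, so
\begin{equation}\label{eq:adjoint}
\En(F_jf,\phi)=\En(M_jf_j,\phi_j)\qquad(j\ge1).
\end{equation}
Define $\mu_j,\nu_j\ge0$ by
\[
\mu_j^2=\|f_{j-1}\|^2-\|f_j\|^2,\qquad \nu_j^2=\|\nabla\phi_{j-1}\|^2-\|\nabla\phi_j\|^2 .
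\]
Then $\sum_j\mu_j^2\le\|f\|^2$ and $\sum_j\nu_j^2\le\|\nabla\phi\|^2$.

By Pythagoras, $\mu_j^2$ is the sum of the squared lengths of the $n$ projection steps from $f_{j-1}$ to $f_j$. So $\mu_j$ is a seminorm of $f$, and every vector along these steps is within $\sqrt n\,\mu_j$ of $f_j$. The vector reached after step $a$ is fixed by $P_j^a$. The same reasoning applies to $\phi$, and we get
\begin{equation}\label{eq:steps}
\begin{aligned}
\|f_j-f_{j-1}\|,\ \ \|f_j-P_j^af_j\|&\le\sqrt n\,\mu_j,\\
\|\nabla(\phi_j-\phi_{j-1})\|,\ \ \|\nabla(\phi_j-R_j^a\phi_j)\|&\le\sqrt n\,\nu_j .
\end{aligned}
\end{equation}

The function $\sigma_j=\big(\sum_a(P_j^af_j-f_j)^2\big)^{1/2}$ thus has norm at most $n\mu_j$. For $k\in\ell$ and $l\in\ell^{2r}$, with $r=2^j$, identity \eqref{eq:patch} gives
\begin{equation}\label{eq:pointwise}
|\nabla M_jf_j(\ell)|\le\gamma_j(\ell)^{1/2}\sigma_j(l),\qquad |M_jf_j(k)-f_j(l)|\le\sigma_j(l).
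\end{equation}
The first of these inequalities and \eqref{eq:balance} yield
\begin{equation}\label{eq:single}
\|\nabla M_jf_j\|\le4n^2\epsilon_j\mu_j .
\end{equation}

Let $1\le j<J$ and $\psi=M_jf_j-M_{j+1}f_{j+1}$. By \eqref{eq:adjoint},
\begin{equation}\label{eq:split}
\En(Q_jf,\phi)=\En(\psi,\phi_j)+\En(M_{j+1}f_{j+1},\phi_j-\phi_{j+1}).
\end{equation}
By \eqref{eq:steps} and \eqref{eq:single}, the last term is at most $n^3\epsilon_j\mu_{j+1}\nu_{j+1}$ in absolute value.

For the other term, put $\omega=\sigma_j+\sigma_{j+1}+|f_j-f_{j+1}|$, so that $\|\omega\|\le2n(\mu_j+\mu_{j+1})$. The second inequality of \eqref{eq:pointwise}, at scales $j$ and $j+1$, shows that $|\psi|\le\min_{\ell^{2r}}\omega$ at both ends of $\ell$. We use the product rule, the bound $\sum_a(\chi_j^a)^2\le1$, and then \eqref{eq:balance} and \eqref{eq:single}:
\[
\Big(\sum_a\|\nabla(\chi_j^a\psi)\|^2\Big)^{1/2}\le\|\nabla\psi\|+4n\epsilon_j\|\omega\|\le12n^2\epsilon_j(\mu_j+\mu_{j+1}).
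\]
Since $\chi_j^a\psi$ is supported in $I_j^a$, relations \eqref{eq:harm} and \eqref{eq:steps} give
\[
|\En(\psi,\phi_j)|=\Big|\sum_a\En(\chi_j^a\psi,\ \phi_j-R_j^a\phi_j)\Big|\le12n^3\epsilon_j(\mu_j+\mu_{j+1})\,\nu_j .
\]
So \eqref{eq:split} is at most $12n^3\epsilon_j(\mu_j+\mu_{j+1})(\nu_j+\nu_{j+1})$ in absolute value. We take $\alpha_j^2=\mu_j^2+\mu_{j+1}^2$ and $\beta_j^2=\nu_j^2+\nu_{j+1}^2$.

For $j=0$, take $\alpha_0=\|f\|$ and $\beta_0=\|\nabla\phi\|$. We have $\|\nabla f\|\le\sqrt{2\Delta}\,\|f\|\le\sqrt2\,\Gamma\|f\|$ by \eqref{eq:easy}. With \eqref{eq:adjoint} and \eqref{eq:single}, this gives $|\En(Q_0f,\phi)|\le(\sqrt2+n^2)\Gamma\alpha_0\beta_0$. Finally, each $\mu_j^2$ and $\nu_j^2$ occurs at most twice in the two sums of the statement, which proves their bounds. \fin

\subsection{Consequences for string stability}\label{sec:controller}

The controller cancels a prediction of each component $Q_jw$. The prediction uses data old enough to have crossed the range of $Q_j$.

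Fix an integer $\kappa\ge50nK$ and put $\tau_j=\kappa2^j$. Let $\pi_j(t,\cdot)$ be any probability weights on $\{\tau_j,\dots,3\tau_j\}$, the same for all vehicles. Define
\begin{equation}\label{eq:controller}
\begin{gathered}
\hat w_j(t)=\sum_\tau\pi_j(t,\tau)\,\big[w(t-\tau)+\tau\dot w(t-\tau)\big],\qquad
y(t)=-\sum_{j=0}^{J-1}Q_j\hat w_j(t),\\
u_{k,1}(t)=y_k(t+2)-2y_k(t+1)+y_k(t),\qquad u_{k,2}(t)=0 .
\end{gathered}
\end{equation}
As $y(0)=y(1)=0$, these inputs produce exactly the displacement $y$.

This is a controller of reach $1$. Indeed, let the vehicles relay their measurements and inputs at one link per step. Vehicle $k$ can subtract the effect of the inputs from the measurements, and sum along a shortest path to $l$. It thus knows $w_l(s)-w_k(s)$ and $\dot w_l(s)-\dot w_k(s)$ by time $s+\dist(k,l)$. These differences suffice, because $Q_j$ annihilates constants. They arrive in time for computing $y_k(t+2)$ at time $t$, because $\tau_j\ge40nK2^j+2$. If the weights do not depend on $t$, the controller is LTI with finite memory.

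\head{Theorem 4} \emph{There is an absolute constant $C$ such that, for every connected $(n,K)$-coverable graph and every $m\ge1$,}
\[
\frac{\Gamma(G)}{26m^2}\ \le\ g_m(G)\ \le\ C\,n^5K^2\,\Gamma(G).
\]
\emph{The upper bound is achieved by an LTI controller of reach $1$. In particular, a family of graphs excluding a fixed minor is string stabilizable if and only if $\Gamma$ is bounded on it, and every connected graph satisfies $g_m=O(\Gamma\log^7N)$.}

\pf The lower bound is Lemma 1. For the upper bound, let $z_j=w-\hat w_j$. By \eqref{eq:telescope} and \eqref{eq:controller},
\begin{equation}\label{eq:error}
e(t)=\sum_j\nabla Q_jz_j(t).
\end{equation}
Write $d_1,d_2$ for the vectors $(d_{k,1})_k,(d_{k,2})_k$. From \eqref{eq:model},
\begin{equation}\label{eq:pred}
w(t)-w(t-\tau)-\tau\dot w(t-\tau)=\sum_{s=1}^{\tau}\big[(s-1)d_1(t-s)+d_2(t-s)\big].
\end{equation}
In particular, $\|e\|$ is finite whenever $\|d\|$ is. Put $b_j(t)^2=\alpha_j(d_1(t))^2+\alpha_j(d_2(t))^2$ with $b_j\ge0$. Then $\alpha_j(z_j(t))\le\sum_{s=1}^{3\tau_j}s\,b_j(t-s)$, and Young's inequality gives
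\[
\sum_t\alpha_j(z_j(t))^2\le(9\kappa^24^j)^2\sum_tb_j(t)^2 .
\]
We now pair \eqref{eq:error} with $e(t)=\nabla x(t)$ and apply Lemma 3:
\begin{align*}
\|e\|^2=\sum_{j,t}\En\big(Q_jz_j(t),x(t)\big)
&\le24n^3\Gamma\Big(\sum_{j,t}16^{-j}\alpha_j(z_j(t))^2\Big)^{1/2}\Big(\sum_{j,t}\beta_j(x(t))^2\Big)^{1/2}\\
&\le24n^3\Gamma\cdot9\kappa^2\sqrt3\,\|d\|\cdot\sqrt3\,\|e\| .
\end{align*}
Thus every choice of weights achieves
\begin{equation}\label{eq:gain}
\|e\|\le648\,n^3\kappa^2\,\Gamma\,\|d\| .
\end{equation}
Take $\kappa=50nK$ and time-independent weights. The last sentence of the theorem follows from the examples after Definition 3. \fin

On a tree, the criterion has a simple meaning. A unit push on a ball of radius $r$ goes unnoticed at its center for about $r$ steps, and creates a displacement of order $r^2$. Spreading this displacement along a path of $r$ links gives a squared error of order $r^3$ per step. The push itself has squared size $|B(k,r)|$ per step. The next theorem shows that, apart from large degrees, this is the only obstruction.

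From here on, constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters, such as $m$ and $D$, but never on the graph.

\head{Theorem 5} \emph{Every tree satisfies $g_m\asymp\sqrt{\Delta+\Lambda}$. Hence a family of trees is string stabilizable if and only if its degrees are bounded and there is $c>0$ such that $|B(k,r)|\ge c\,r^3$ for all balls $B(k,r)\ne V$.}

\pf By Theorem 4 and \eqref{eq:easy}, it suffices to prove $\Gamma^2\le\max(256\Delta,2048\Lambda)$. For $r\le3$, use the indicator of $A$ as a cutoff. For $r\ge4$, put $s=\lfloor r/4\rfloor$ and root the tree.

Let the \emph{trunk} consist of the root and all vertices having a descendant at distance $s$. The parent of a trunk vertex is in the trunk. Let $k^*$ be the first trunk vertex on the path from $k$ to the root, so that $\dist(k,k^*)\le s$. The function
\[
\phi(k)=\min\big\{1,\ \max\{0,\ 2-\dist(k^*,A)/s\}\big\}
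\]
equals $1$ on $A$, vanishes outside $A^{3s}$, and has $|\nabla\phi|\le1/s$.

Suppose $\nabla\phi\ne0$ on the link from $k$ to its parent. Then $k$ is in the trunk and $\dist(k,A)\le2s$. Choose a descendant $k'$ at distance $s$ from $k$. The ball $B(k',s)$ consists of $k$ and of descendants within distance $2s$ of $k$. So it lies in $A^r$ and differs from $V$. Each vertex belongs to these balls for at most $2s+1$ values of $k$. Writing $N_s$ for the least size of a ball of radius $s$ other than $V$ (infinite if there is none), we obtain
\begin{equation}\label{eq:count}
\#\{\ell:\nabla\phi(\ell)\ne0\}\le(2s+1)\,|A^r|/N_s .
\end{equation}
Since $N_s\ge(s+1)^3/\Lambda$, this gives $\capa_r(A)\le2\Lambda|A^r|/(s^2(s+1)^2)$. We conclude with $(r+1)^4\le1024\,s^2(s+1)^2$. \fin

\subsection{A string stable formation in three dimensions}\label{sec:example}

We now build a spanning tree $\Tr_h$ of the lattice cube of side $L=3^h$, centered at the origin of $\Z^D$. The tree $\Tr_0$ is a point. To obtain $\Tr_{h+1}$, place a copy of $\Tr_h$ at $3^hc$ for each $c\in\{-1,0,1\}^D$. For $c\ne0$, let $c'$ be $c$ with its first nonzero coordinate set to zero. Join the copies $c$ and $c'$ by the lattice link between them that lies on the segment connecting their centers.

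By induction, $\Tr_h$ is a tree that contains the coordinate axes of its cube. In $\Tr_{h+1}$, the centers of two joined copies are therefore at tree distance $3^h$, and every center is within $D3^h$ of the origin. It follows that $\operatorname{diam}\Tr_h\le D(3^h-1)$. A ball $B(k,r)$ thus contains the copy of $\Tr_i$ around $k$ whenever $i\le h$ and $D(3^i-1)\le r$. Taking the largest such $i$, we find
\begin{equation}\label{eq:growth}
|B(k,r)|\ge\Big(\frac{r+1}{3D}\Big)^D\qquad\text{whenever }B(k,r)\ne V .
\end{equation}

We say that a graph is \emph{laid out in $\Z^D$ with link length $b$} if $V\subset\Z^D$ and linked vertices differ by at most $b$ in each coordinate.

\head{Theorem 6} \emph{Fix positive integers $m$, $D$ and $b$.
\begin{itemize}
\item[(i)] Every connected graph laid out in $\Z^D$ with link length $b$ has $g_m\gtrsim N^{(3-D)/(2D)}$.
\item[(ii)] The full lattice cube of side $L\ge2$ has $g_m\asymp L$.
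\item[(iii)] The trees $\Tr_h$ have $g_m\asymp N$ for $D=1$, $g_m\asymp N^{1/4}$ for $D=2$, and $g_m\asymp1$ for $D\ge3$.
\item[(iv)] Let $D\ge3$ and $\delta>0$. One can delete at most a fraction $\delta$ of the links of each cube of side $3^h$ so that the remaining graphs are connected and form a string stabilizable family.
\end{itemize}}

\pf (i) Let $r\ge0$ be the largest integer with $(2br+1)^D<N$. No ball of radius $r$ equals $V$, and $r+1\ge N^{1/D}/(3b)$. So $\Lambda\gtrsim N^{3/D-1}$, and we apply \eqref{eq:easy} and Lemma 1.

(ii) Let $A$ be a face and $r=L-2$. A cutoff falls from $1$ to $0$ along $L^{D-1}$ disjoint paths of $L-1$ links, while $|A^r|=(L-1)L^{D-1}$. Hence $\Gamma\ge L-1$. Conversely, for any $A$ and $r$, the cutoff $\max\{0,1-\dist(\cdot,A)/(r+1)\}$ has energy at most $2D|A^r|/(r+1)^2$. Capacities vanish for $r\ge DL$, so $\Gamma\lesssim L$. Apply Theorem 4.

(iii) A ball other than $V$ has $r+1\le DL$. So \eqref{eq:growth} gives $\Lambda\lesssim\max(1,L^{3-D})$. Apply Theorem 5 and part (i).

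(iv) Fix $i$ with $3^{-i}\le\delta$. Add to $\Tr_h$ all lattice links inside each copy of $\Tr_{\min(i,h)}$. At most a fraction $3^{-i}$ of the lattice links is still missing. Use the controller of $\Tr_h$. The error on an added link is a signed sum of at most $D3^i$ errors on tree links of the same copy, and each copy has at most $D3^{iD}$ links. So $\|e\|$ grows by a factor depending only on $D$ and $\delta$. \fin

The same trees also show how the threshold depends on the norm. For $1\le p,q<\infty$, let $\|\cdot\|_{p,q}$ be the $\ell_q$ norm, over vehicles or links, of the $\ell_p$ norms in time. Using it in Definition 1 gives the $(\ell_p,\ell_q)$ string stability of \cite[Def.~2]{FS}.

\head{Proposition 7} \emph{If $D>q+1$, the trees $\Tr_h$ are $(\ell_p,\ell_q)$ string stabilizable. If $D<q+1$, no family of connected graphs of unbounded size laid out in $\Z^D$ with a fixed link length is $(\ell_p,\ell_q)$ string stabilizable.}

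\pf For the negative part, use \eqref{eq:dist} with $A=\{k\}$ and with $r$ as in Theorem 6(i). Sum the errors along a path of $r+1$ links that leaves $B(k,r)$. By \eqref{eq:gap} and H\"older's inequality,
\[
\|e^+-e^-\|_{p,q}\gtrsim\eta\,T^{2+1/p}(r+1)^{1/q-1},\qquad\text{while}\qquad\|d^\pm\|_{p,q}\lesssim\eta\,T^{1/p}N^{1/q}.
\]
For every $\eta$, the ratio is $\gtrsim((r+1)^{q+1}/N)^{1/q}$. This diverges if $D<q+1$.

For the positive part, \eqref{eq:count} and \eqref{eq:growth} verify the hypothesis of Lemma 2 with $\epsilon^q\lesssim r^{1-q-D}$; indicators serve for $r\le3$. Build $M_j$ from the resulting cutoffs, and use \eqref{eq:controller} with $F_0=\mathrm{Id}$ and $F_j=M_j$.

For a signal $z$, let $\bar z(k)$ be the $\ell_p$ norm of $z_k$ in time. By \eqref{eq:patch} and the observation preceding it, the $\ell_p$ norm of $\nabla M_jz(\ell)$ is at most $\sum_a|\nabla\chi_j^a(\ell)|\min_{\ell^{2r}}P_j^a\bar z$. Apply Lemma 2 with $\omega=(P_j^a\bar z)^q$. Since averaging contracts $\ell_q$, we get
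\[
\|\nabla F_jz\|_{p,q}\lesssim2^{j(1-q-D)/q}\|z\|_{p,q}.
\]
This also holds for $j=0$, because degrees are bounded. By \eqref{eq:pred}, $\|z_j\|_{p,q}\lesssim4^j\|d\|_{p,q}$. So \eqref{eq:error} bounds the gain by a constant times $\sum_j2^{j(q+1-D)/q}$, which converges if $D>q+1$. \fin

\subsection{How demanding is the controller?}

One may suspect that Theorem 6 relies on inputs or messages that grow with $N$. The model of \cite{FS}, in particular, allows only a bounded number of real numbers per message. Each of these two resources can be kept bounded by a suitable choice of the weights in \eqref{eq:controller}.

\head{Proposition 8} \emph{The optimal order of the $\ell_2$ gain is attained
\begin{itemize}
\item[(a)] on every tree, by a linear periodic controller with finite memory that sends at most two real numbers per link, direction and step;
\item[(b)] on the trees $\Tr_h$, by an LTI controller with $\|u\|\lesssim\|d\|$.
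\end{itemize}}

\pf In both parts $\kappa$ is an absolute constant, so the gain is given by \eqref{eq:gain}.

(a) Let $\hat w_j(t)$ extrapolate from the single multiple of $\tau_j$ in $(t-3\tau_j,t-2\tau_j]$. We call \emph{task $j$} the computation of $Q_jf$ for $f=w$ and $f=\dot w$, once at each multiple of $\tau_j$. It suffices to finish this task within $\tau_j$ steps.

The first number sent by vehicle $k$ is $u_{k,1}(t)$. With it, each vehicle knows the current $\nabla w$ and $\nabla\dot w$ on its own links. The second number serves the tasks.

The cells are subtrees, arranged in layers of depths. Applying $P_i^a$ or $R_i^a$ to a vector $f'$ takes one upward and one downward sweep through each layer, with one number per link in each sweep. For $P_i^a$, subtree means travel up and the cell mean travels down. For $R=R_i^a$, elimination from the leaves gives
\[
Rf'(k)=(1-c_k)\,Rf'(\text{parent of }k)+c_k\xi_k .
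\]
Here $c_k\in[0,1]$ is precomputed and equals $1$ at the top of a cell, and $\xi_k$ is a fixed weighted average of $f'(k)$ and of the $\xi_l$ at the children of $k$ in the cell. The $\xi_k$ travel up and the $Rf'(k)$ travel down. The operator $M_i$ needs two averaging operations and a pointwise weighted average.

All these operations are weighted averages. Each vehicle $k$ can therefore store and send every quantity as an offset from $f(k)$, and the receiver converts it using $\nabla f$. No absolute measurement is needed. Task $j$ consists of $O(1)$ sweeps at each scale $i\le j+1$, through layers of $O(2^i)$ depths.

It remains to share the links among tasks. Write $j+1=2^\rho+c$ with $0\le c<2^\rho$, and let $\mathcal C_j$ be the class of $2^\rho(2c+1)$ modulo $2^{2\rho+1}$. These classes are disjoint, and the modulus is at most $2(j+1)^2$. A link of depth $s$ serves task $j$ upward when $t+s\in\mathcal C_j$, and downward when $t-s\in\mathcal C_j$. A sweep then waits at most $2(j+1)^2$ steps, after which it advances one depth per step. Task $j$ takes $O(2^j+(j+1)^3)=O(2^j)$ steps, which is at most $\tau_j$ for a large enough $\kappa$.

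(b) We first bound $\|F_j\|$ for $j\ge1$. With $f_j$ as in Lemma 3, $F_jf(k)$ is a weighted average of means of $f_j$ over cells within distance $O(2^j)$ of $k$. Each of these cells contains a ball of radius $2^{j+2}$. By \eqref{eq:growth} and $2^j\lesssim L$, it has $\gtrsim2^{jD}$ vertices. Thus
\[
|F_jf(k)|^2\lesssim2^{-jD}\sum_{l\in B(k,O(2^j))}f_j(l)^2 .
\]
These balls have $O(2^{jD})$ vertices, so summing over $k$ gives $\|F_jf\|\lesssim\|f_j\|\le\|f\|$.

Let $\pi_j$ be the distribution of $\tau_j+U+U'$, with $U,U'$ independent and uniform on $\{0,\dots,\tau_j-1\}$. The transfer function from $(d_1,d_2)$ to the second difference of $\hat w_j$ is
\[
H_j(\zeta)=\sum_\tau\pi_j(\tau)\,\zeta^{-\tau}\,\big[\,1+\tau(\zeta-1),\ \ \zeta-1\,\big],\qquad|\zeta|=1 .
\]
With $\theta=|\zeta-1|$, we have $|H_j-[1,\zeta-1]|\lesssim\tau_j\theta$. The first differences of $\pi_j(\tau)$ and the second differences of $\tau\pi_j(\tau)$ have $\ell_1$ norm $O(1/\tau_j)$. Summation by parts in $\tau$ therefore gives $|H_j|\lesssim1/(\tau_j\theta)$. Since $\tau_j$ is geometric, these two bounds imply
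\[
\sup_j|H_j|+\sum_{j\ge1}|H_j-H_{j-1}|\lesssim1
\]
uniformly in $\zeta$. Summation by parts in $j$ now bounds the transfer function $-\sum_j(F_j-F_{j+1})\otimes H_j$ from $d$ to $u$. \fin

\section{Concluding discussion}\label{sec:conclusion}

In the $\ell_2$ sense, the structural cause of the impossibility found in \cite{FS} is a set whose capacity at some scale $r$ greatly exceeds $r^{-4}$ times the volume of its neighborhood. On graphs with bounded covering parameters, there is no other cause.

This criterion differs sharply from connectivity. In $\Tr_h$, a single link cuts off a fraction $3^{-D}$ of the vehicles, so the algebraic connectivity is $O(1/N)$. For $D=3$, this is far below the order $N^{-2/3}$ of the full lattice. Yet the tree is string stabilizable and the lattice is not. A large part of the tree can be displaced while straining only a few paths, and displacing it takes a large disturbance.

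The positive results have the following limits:
\begin{itemize}
\item They concern errors on the links of the network. They do not bound the errors on deleted lattice links, and Theorem 6(ii) shows that no controller handles all lattice links together.
\item They do not extend to the BIBO criterion of \cite{FS}. Summing \eqref{eq:gap} along a diameter shows that, on any graph, the peak gain is $\gtrsim\operatorname{diam}G$.
\item The controllers are heterogeneous and designed with knowledge of the graph. They rely on the exact model, measurements and messages that \cite{FS} also assumes, and we prove no robustness to noise in these.
\item Proposition 8 bounds messages and inputs with two different controllers. We have not shown both bounds for the same one.
\end{itemize}

Two questions seem natural. The first is whether the covering parameters can be removed from Theorem 4, which would make $\Gamma$ exact up to constants on all graphs. The second concerns the borderline dimension $D=q+1$, where we have established string stability for $p=q=2$ and leave the other norms open.

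\end{document}
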